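\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\RL}{R_{\mathrm{LDA}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inP}{\stackrel{i.p.}{\longrightarrow}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}\ }

\begin{document}

\title{\Large\bf A Short Proof of Double Descent in\\ High-dimensional Linear Discriminant Analysis}
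\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the dimension $p$ and the sample size $n$ grow with $p/n\to\gamma$, the misclassification error of linear discriminant analysis (LDA) peaks at $\gamma=1$ and then falls again. Lu, Shang, Yang and Zhao (2026) use random matrix theory to find its limit, for arbitrary covariance when $\gamma<1$ and for the pseudoinverse classifier with isotropic covariance when $\gamma>1$. We give one short, self-contained proof of both results. Up to an error of order $n^{-1/2}$, the sample covariance matrix affects the risk only through one angle. The squared cosine of this angle is distributed as a product of two ratios of chi-square variables, so both limits follow from the law of large numbers. The proof estimates no eigenvalue and computes no moment of an inverse matrix. It also removes the assumption that the Mahalanobis distance stays away from zero and infinity.
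\end{abstract}

\section{Introduction}\label{sec:intro}

Linear discriminant analysis (LDA) is often applied to data with as many features as observations, or more. Its error is then not monotone in the dimension. For a fixed class separation, the error climbs to that of a coin toss as the dimension $p$ approaches the sample size $n$. If the singular sample covariance matrix is inverted in the Moore--Penrose sense, the error falls again once $p$ exceeds $n$ \citep{RD98}. This is an early example of what is now called double descent \citep{BHMM19}.

\citet{LSYZ26} determine the limiting error on both sides of the peak as $p/n\to\gamma$. On each side they expand the standardized score into seven quadratic and bilinear forms, built from the (pseudo)inverse of a Wishart matrix and its square. To evaluate these forms they use the Mar\v{c}enko--Pastur law, two of its inverse moments, the Bai--Yin theorem on the smallest nonzero eigenvalue, and concentration of Haar quadratic forms.

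We show that none of these tools is needed. The LDA rule depends only on the direction of its coefficient vector, so we normalize that vector at the start. The remainder terms are then inner products with vectors of length at most one, and small eigenvalues never have to be controlled. What is left is the angle through which the pseudoinverse turns the sample mean difference. A transposition and a least-squares identity give its exact law.

\subsection{Contributions}

\begin{enumerate}[label=(\arabic*),itemsep=2pt,parsep=0pt]
\item We prove Theorems~1 and~2 of \citet{LSYZ26} by a single argument; see Theorems~\ref{Thm1} and~\ref{Thm2}. It uses linear algebra, the rotational invariance of the Gaussian law and Chebyshev's inequality. No result on Wishart matrices or from random matrix theory is quoted.

\item We reduce the over-parameterized regime to the under-parameterized one exactly, at each sample size; see Lemma~\ref{Lem:angle}. The second descent therefore needs no asymptotic calculation of its own.

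\item We impose no condition on the Mahalanobis distance. The same proof gives a finite-sample approximation of the risk with mean squared error at most $1/n$, which remains valid at the peak; see~\eqref{eq:finite}.
\end{enumerate}

\subsection{Related Literature}

Two lines of work are relevant: earlier derivations of the limits, and the sources of the ideas used here.

The formula for $\gamma<1$ goes back to \citet{Deev70} and Raudys; see the review by \citet{RY04}. \citet[Theorem~2.3]{WJ18} prove convergence of the conditional error in this regime from properties of the Wishart distribution. Another route for $p<n-2$ represents the discriminant score exactly in terms of several scalar random variables \citep{Bowker61,Deev70,BMNP17}. Such representations separate the direction of the sample mean difference from its orthogonal complement, as we do. They also require the joint law of the pieces, which \citet{BMNP17} take from inverse Wishart distribution theory. We need only the law of one cosine and a second-moment bound for the rest.

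For $\gamma>1$, \citet{RD98} approximate the expected error under identity covariance. Both limits appear in \citet[Theorem~1]{CCLZL22}, whose proof uses the asymptotic spectrum of Wishart matrices. That paper also treats unequal class sizes and almost sure convergence, which we do not pursue.

Describing the error by an angle is not new. \citet{DW18} do so for regularized discriminant analysis. Closest to our argument, \citet{BT14} consider the same two angles for $\gamma<1$, one due to the sample means and one due to the sample covariance. They add the angles to obtain a bound, and evaluate the second with the Mar\v{c}enko--Pastur law.

For an invertible Wishart matrix, the law of the second angle is the real version of the beta law of \citet{RMB74} in adaptive filtering. The regression step of Lemma~\ref{Lem:angle} is a short form of the standard partitioned-matrix derivation of that law \citep[see][Section~3.1]{Besson21}. The idea of reaching a singular Wishart matrix from a nonsingular one by invariance is used by \citet{CF11} to compute the first two moments of the pseudoinverse. Our contribution is to apply this idea to the law of the angle itself, which makes moment and spectral calculations unnecessary, and to combine these ingredients into one proof for both regimes.

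\subsection{Organization}

Section~\ref{sec:setup} defines the classifier and its error. Section~\ref{sec:results} states the two limits and explains their geometry, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the whole proof. Appendix~\ref{app:peak} records a by-product for $\gamma=1$.

\section{LDA Setup}\label{sec:setup}

We use the model of \citet{LSYZ26}. There are two equally likely classes with laws $\mathcal N(\bmu_k,\bSig)$ on $\mathbb R^p$, $k=1,2$. The training sample contains $n/2$ points $\mb x_{ki}$ from each class, and we take $n\ge4$ and $p\ge2$. The Mahalanobis distance $\Delta\ge0$ and the sample estimates are given by
\[
\Delta^2:=(\bmu_1-\bmu_2)^\top\bSig^{-1}(\bmu_1-\bmu_2),
\]
\[
\widehat\bmu_k:=\frac2n\sum_{i=1}^{n/2}\mb x_{ki},\qquad
\widehat\bSig:=\frac1n\sum_{k=1}^2\sum_{i=1}^{n/2}(\mb x_{ki}-\widehat\bmu_k)(\mb x_{ki}-\widehat\bmu_k)^\top .
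\]
For a symmetric matrix $\mb A$, the Moore--Penrose pseudoinverse $\mb A^+$ inverts $\mb A$ on its range and vanishes on its kernel.

\begin{definition}[Pseudoinverse LDA classifier]\label{Def:LDA}
Let $\widehat\bbeta:=\widehat\bSig^{+}(\widehat\bmu_1-\widehat\bmu_2)$ and $\bar{\mb x}:=(\widehat\bmu_1+\widehat\bmu_2)/2$. A point $\mb x$ receives label $1$ when $\widehat\bbeta^\top(\mb x-\bar{\mb x})>0$, and label $2$ otherwise.
\end{definition}

Given the training sample, the score of a new point from either class is normal with variance $\widehat\bbeta^\top\bSig\widehat\bbeta$, which is positive almost surely. With $\Phi$ the standard normal distribution function, the out-of-sample error is therefore
\begin{equation}\label{eq:risk}
\RL=\frac12\sum_{k=1}^2\Phi\left((-1)^k\,\frac{\widehat\bbeta^\top(\bmu_k-\bar{\mb x})}{(\widehat\bbeta^\top\bSig\widehat\bbeta)^{1/2}}\right).
\end{equation}

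\section{Main Results}\label{sec:results}

Both theorems rest on two assumptions.

\begin{assumption}\label{A:ratio}
$n,p\to\infty$ and $p/n\to\gamma\in(0,1)\cup(1,\infty)$.
\end{assumption}

\begin{assumption}\label{A:gauss}
The points $\mb x_{ki}\sim\mathcal N(\bmu_k,\bSig)$ are independent. The parameters $\bmu_1,\bmu_2,\bSig$ are deterministic and may vary with $n$, and $\bSig$ is positive definite.
\end{assumption}

\citet{LSYZ26} assume in addition that $\Delta$ is bounded away from $0$ and $\infty$. Here $\Delta$ may be any sequence, so the statements below contain theirs. We write $\inP$ for convergence in probability.

\subsection{Under-parameterized Regime}

\begin{theorem}\label{Thm1}
If Assumptions~\ref{A:ratio} and~\ref{A:gauss} hold with $\gamma<1$, then
\[
\RL-\Phi\left(-\frac{\sqrt{1-\gamma}\,\Delta^2}{2\sqrt{\Delta^2+4\gamma}}\right)\inP0 .
\]
\end{theorem}

To read the formula, choose coordinates in which $\bSig=\mb I_p$. The best direction is then $\bmu_1-\bmu_2$, and it gives the error $\Phi(-\Delta/2)$. Estimating the means turns this direction through an angle with cosine close to $\Delta/\sqrt{\Delta^2+4\gamma}$. Applying $\widehat\bSig^{-1}$ turns it again, through an angle with cosine close to $\sqrt{1-\gamma}$. The second turn has no preferred orientation, so in high dimension the two cosines multiply.

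\subsection{Over-parameterized Regime}

\begin{theorem}\label{Thm2}
If Assumptions~\ref{A:ratio} and~\ref{A:gauss} hold with $\gamma>1$ and $\bSig=\sigma^2\mb I_p$, then
\[
\RL-\Phi\left(-\frac{\sqrt{\gamma-1}\,\Delta^2}{2\gamma\sqrt{\Delta^2+4\gamma}}\right)\inP0 .
\]
\end{theorem}

Only the second cosine has changed. Its square is now
\[
\frac{\gamma-1}{\gamma^2}=\frac1\gamma\left(1-\frac1\gamma\right).
\]
The factor $1/\gamma$ is the share of the squared length of a vector that survives projection onto the range of $\widehat\bSig$. The factor $1-1/\gamma$ is the loss found in Theorem~\ref{Thm1}, with dimension and sample size exchanged. Its growth produces the second descent. For fixed $\Delta$, the error returns to $1/2$ as $\gamma\to\infty$, because the projection keeps less and less of the signal.

\section{Conclusion}\label{sec:conclusion}

The double-descent curve of LDA follows from the exact law of one angle and the law of large numbers. Since $\Delta$ is unrestricted, the theorems also cover the isotropic growing-signal designs that \citet{LSYZ26} study by simulation. For these, $\Delta\to\infty$ and the error tends to zero at every $\gamma\ne1$.

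The argument depends on rotational invariance. It does not treat non-Gaussian data. Nor does it treat general $\bSig$ when $\gamma>1$, where whitening no longer commutes with the pseudoinverse. Both cases also lie outside the theorems of \citet{LSYZ26}.

\appendix

\section{Theoretical Proofs}\label{app:proofs}

A \emph{Gaussian matrix} has independent $\mathcal N(0,1)$ entries. It has full rank almost surely, and multiplying it on either side by a fixed orthogonal matrix preserves its law. We write $\|\cdot\|$ for the Euclidean norm, $\mb e_1$ for the first coordinate vector, and $\chi^2_j$ for a chi-square variable with $j$ degrees of freedom, where $\chi^2_0=0$. For $\mb A$ positive semidefinite and $\mb A\mb v\neq\mb 0$, let
\[
c(\mb A,\mb v):=\frac{\mb v^\top\mb A^+\mb v}{\|\mb v\|\,\|\mb A^+\mb v\|}\in(0,1]
\]
be the cosine of the angle between $\mb v$ and $\mb A^+\mb v$. For orthogonal $\mb O$ we have $c(\mb O\mb A\mb O^\top,\mb O\mb v)=c(\mb A,\mb v)$.

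Suppose that $\mb A=\mb G^\top\mb G$ for a Gaussian matrix $\mb G$, and that $\mb v\ne\mb 0$ is independent of $\mb G$. Given $\mb v$, an orthogonal map taking $\mb v/\|\mb v\|$ to $\mb e_1$ leaves the law of $\mb A$ unchanged. Hence
\begin{equation}\label{eq:inv}
c(\mb A,\mb v)\eqd c(\mb A,\mb e_1)
\quad\text{and}\quad
\mb v^\top\mb A^+\mb v\eqd\|\mb v\|^2(\mb A^+)_{11},
\qquad\text{conditionally on }\mb v .
\end{equation}

\begin{lemma}\label{Lem:angle}
Let $\mb X$ be an $m\times p$ Gaussian matrix, and put $r:=\min(m,p)$ and $s:=\max(m,p)$. If $r\ge2$ and $\mb v\neq\mb 0$ is independent of $\mb X$, then
\begin{equation}\label{eq:angle}
c(\mb X^\top\mb X,\mb v)^2\eqd
\left(1+\frac{\chi^2_{p-r}}{\chi^2_{r}}\right)^{-1}
\left(1+\frac{\chi^2_{r-1}}{\chi^2_{s-r+2}}\right)^{-1},
\end{equation}
where the four chi-square variables are independent.
\end{lemma}

\begin{proof}
By~\eqref{eq:inv} we may take $\mb v\sim\mathcal N(\mb 0,\mb I_p)$.

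\step{Transposition.}
Let $\mb G:=\mb X$ if $m\ge p$ and $\mb G:=\mb X^\top$ otherwise, so that $\mb G$ is an $s\times r$ Gaussian matrix. The matrices $\mb X^\top\mb X$ and $\mb G^\top\mb G$ have the same nonzero eigenvalues. Thus $\mb O\mb X^\top\mb X\mb O^\top=\operatorname{diag}(\mb G^\top\mb G,\mb 0_{p-r})$ for an orthogonal $\mb O$ that depends only on $\mb X$. The vector $\mb O\mb v$ is standard normal and independent of $\mb X$. Splitting it into $\mb h\in\mathbb R^r$ and $\mb h'\in\mathbb R^{p-r}$ gives
\[
c(\mb X^\top\mb X,\mb v)^2=\frac{\|\mb h\|^2}{\|\mb h\|^2+\|\mb h'\|^2}\;c(\mb G^\top\mb G,\mb h)^2 .
\]
The fraction is the first factor in~\eqref{eq:angle}. By~\eqref{eq:inv}, $c(\mb G^\top\mb G,\mb h)$ is independent of $(\mb h,\mb h')$ and has the law of $c(\mb G^\top\mb G,\mb e_1)$. It remains to find this law.

\step{Regression.}
Write $\mb G=(\mb f,\mb F)$ and regress the first column $\mb f$ on the others. The coefficient vector is $\btheta:=(\mb F^\top\mb F)^{-1}\mb F^\top\mb f$ and the residual is $\brho:=\mb f-\mb F\btheta$. Since $\mb F^\top\brho=\mb 0$,
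\[
\mb G^\top\mb G\begin{pmatrix}1\\-\btheta\end{pmatrix}=\mb G^\top\brho=\|\brho\|^2\mb e_1,
\qquad\text{that is,}\qquad
(\mb G^\top\mb G)^{-1}\mb e_1=\frac1{\|\brho\|^2}\begin{pmatrix}1\\-\btheta\end{pmatrix}.
\]
Moreover, $\brho$ is the projection of $\mb f$ onto an independent subspace of dimension $s-r+1$. Therefore
\begin{equation}\label{eq:reg}
c(\mb G^\top\mb G,\mb e_1)^2=\frac1{1+\|\btheta\|^2},
\qquad
\bigl((\mb G^\top\mb G)^{-1}\bigr)_{11}\eqd\frac1{\chi^2_{s-r+1}} .
\end{equation}
The second identity also holds for a matrix with one column, where $\brho=\mb f$.

Given $\mb F$, we have $\btheta\sim\mathcal N(\mb 0,(\mb F^\top\mb F)^{-1})$. So $\mb z:=(\mb F^\top\mb F)^{1/2}\btheta\sim\mathcal N(\mb 0,\mb I_{r-1})$ is independent of $\mb F$. Applying~\eqref{eq:inv}, and then the second identity in~\eqref{eq:reg}, to the $s\times(r-1)$ matrix $\mb F$ gives
\[
\|\btheta\|^2=\mb z^\top(\mb F^\top\mb F)^{-1}\mb z
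\eqd\|\mb z\|^2\bigl((\mb F^\top\mb F)^{-1}\bigr)_{11}
\eqd\frac{\chi^2_{r-1}}{\chi^2_{s-r+2}},
\]
with independent numerator and denominator. The first identity in~\eqref{eq:reg} now yields the second factor in~\eqref{eq:angle}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{Thm1} and~\ref{Thm2}]
Put $m:=n-2$. Under the hypotheses of either theorem, for all large $n$,
\begin{equation}\label{eq:cases}
p\le m\qquad\text{or}\qquad\bSig=\sigma^2\mb I_p .
\end{equation}
The first two steps use only~\eqref{eq:cases} and Assumption~\ref{A:gauss}.

\step{Whitening.}
Define
\begin{gather*}
\mb b:=\bSig^{-1/2}(\bmu_1-\bmu_2),\qquad
\mb d:=\bSig^{-1/2}(\widehat\bmu_1-\widehat\bmu_2),\qquad
\beps:=\mb d-\mb b,\\
\mb a:=\bSig^{-1/2}\Bigl(\bar{\mb x}-\frac{\bmu_1+\bmu_2}2\Bigr),\qquad
\mb W:=n\,\bSig^{-1/2}\widehat\bSig\bSig^{-1/2},
\end{gather*}
so that $\|\mb b\|=\Delta$. Form the $n\times p$ Gaussian matrix with rows $\bSig^{-1/2}(\mb x_{ki}-\bmu_k)$, listing class~$1$ first. Multiply it on the left by an orthogonal matrix with first two rows $n^{-1/2}(1,\dots,1)$ and $n^{-1/2}(1,\dots,1,-1,\dots,-1)$, whose other rows then span the vectors that sum to zero within each class. The product is again Gaussian. Its first two rows are $\sqrt n\,\mb a$ and $\sqrt n\,\beps/2$, and its other $m$ rows form a matrix $\mb X$ with $\mb X^\top\mb X=\mb W$. Hence $\mb a\sim\mathcal N(\mb 0,\mb I_p/n)$, $\beps\sim\mathcal N(\mb 0,4\mb I_p/n)$ and $\mb X$ are independent.

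In both cases of~\eqref{eq:cases} we have $\widehat\bSig^+=n\,\bSig^{-1/2}\mb W^+\bSig^{-1/2}$ almost surely, so $\bSig^{1/2}\widehat\bbeta=n\mb W^+\mb d$. In terms of the unit vector $\mb u:=\mb W^+\mb d/\|\mb W^+\mb d\|$, formula~\eqref{eq:risk} reads
\begin{equation}\label{eq:white}
\RL=\tfrac12\Phi\bigl(-\tfrac12\mb b^\top\mb u+\mb a^\top\mb u\bigr)+\tfrac12\Phi\bigl(-\tfrac12\mb b^\top\mb u-\mb a^\top\mb u\bigr).
\end{equation}

\step{Reduction to one angle.}
Let $C:=c(\mb W,\mb d)$ and $M:=\mb b^\top\mb d/\|\mb d\|$. Then $\mb u=C\,\mb d/\|\mb d\|+\mb u_\perp$, with $\mb u_\perp$ orthogonal to $\mb d$ and $\|\mb u_\perp\|\le1$. Since $\mb b=\mb d-\beps$,
\[
\mb b^\top\mb u=CM-\beps^\top\mb u_\perp .
\]
Condition on $\mb d$. If an orthogonal $\mb O$ fixes $\mb d$, then replacing $\mb W$ by $\mb O\mb W\mb O^\top$ preserves its law and replaces $\mb u_\perp$ by $\mb O\mb u_\perp$. So $\mb u_\perp$ has the same second moment along every unit vector orthogonal to $\mb d$. Summing over $p-1$ orthonormal such vectors shows that this moment is at most $1/(p-1)$. Also, $\mb a$ is independent of $\mb u$. Thus
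\[
\E(\beps^\top\mb u_\perp)^2\le\frac{\E\|\beps\|^2}{p-1}=\frac{4p}{n(p-1)}\le\frac8n,
\qquad
\E(\mb a^\top\mb u)^2=\frac1n .
\]
Since $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, \eqref{eq:white} and the triangle inequality in $L^2$ give
\begin{equation}\label{eq:finite}
\E\bigl[\RL-\Phi(-CM/2)\bigr]^2\le\frac{(\sqrt2+1)^2}{2\pi n}\le\frac1n .
\end{equation}

\step{Covariance term $C$.}
Lemma~\ref{Lem:angle} gives the law of $C^2$. By Chebyshev's inequality, $(\chi^2_j-j)/n\inP0$ whenever $j=O(n)$. Hence
\begin{equation}\label{eq:C}
C\inP\kappa:=\lim\sqrt{\frac rp\Bigl(1-\frac rs\Bigr)}=
\begin{cases}
\sqrt{1-\gamma},&\gamma\le1,\\[2pt]
\sqrt{\gamma-1}/\gamma,&\gamma\ge1 .
\end{cases}
\end{equation}

\step{Mean term $M$.}
Put $D:=\sqrt{\Delta^2+4\gamma}$, so that $D\ge\Delta$ and $D\ge2\sqrt\gamma>0$. Since $\mb b^\top\beps\sim\mathcal N(0,4\Delta^2/n)$, we have $\mb b^\top\beps/D\inP0$. Also $\|\beps\|^2\eqd4\chi^2_p/n\inP4\gamma$. Therefore
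\begin{equation}\label{eq:M}
M=\frac{\Delta^2+\mb b^\top\beps}{\sqrt{\Delta^2+2\mb b^\top\beps+\|\beps\|^2}}
=\frac{\Delta^2+\mb b^\top\beps}{D\,(1+o_p(1))}
=(1+o_p(1))\frac{\Delta^2}{D}+o_p(1).
\end{equation}

\step{Conclusion.}
As $\gamma\neq1$, we have $\kappa>0$, and so $CM=(1+o_p(1))\,\kappa\Delta^2/D+o_p(1)$. Inside $\Phi$, the additive error is negligible because $\Phi$ is Lipschitz. The multiplicative error is negligible even if $\Delta$ is unbounded, because $|t\,\Phi'(t)|\le1$ implies $|\Phi(\lambda t)-\Phi(t)|\le|\log\lambda|$ for all real $t$ and all $\lambda>0$. By~\eqref{eq:finite},
\[
\RL-\Phi\left(-\frac{\kappa\,\Delta^2}{2\sqrt{\Delta^2+4\gamma}}\right)\inP0 .
\]
The two values of $\kappa$ in~\eqref{eq:C} give Theorems~\ref{Thm1} and~\ref{Thm2}.
\end{proof}

\section{Error Rate at the Peak}\label{app:peak}

The condition $\gamma\ne1$ was used only in the last step above, so the same estimates describe the peak. This appendix is not needed for the two theorems.

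\begin{corollary}
Let Assumption~\ref{A:gauss} hold with $\bSig=\sigma^2\mb I_p$, and let $n\to\infty$ with $p/n\to1$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\Delta$ is bounded, then $\RL\inP1/2$.
\item If $\ell:=|p-(n-2)|$ is fixed and $\Delta/\sqrt n\to\tau\in(0,\infty)$, then $\RL$ converges in distribution to $\Phi\bigl(-\frac\tau2(\chi^2_{\ell+2})^{1/2}\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\eqref{eq:finite} it suffices to find the limit of $CM$. In case (i), $|M|\le\Delta$, and $C\inP0$ by~\eqref{eq:C}. In case (ii), $M/\sqrt n\inP\tau$ by~\eqref{eq:M}. Since $s-r=\ell$ and $p-r\le\ell$, \eqref{eq:angle} shows that $nC^2$ converges in distribution to $\chi^2_{\ell+2}$.
\end{proof}

\end{document}
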